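\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Lp}{\mathbb{L}_p}
\newcommand{\Lq}{\mathbb{L}_q}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\title{On compactness and uniformly consistent nonparametric tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent AMS subject classification: 62G10, 62G20, 62F03.

\noindent Keywords: uniform consistency, goodness of fit tests, convex sets, compactness.

\begin{abstract}
A simple hypothesis on a density is tested against a bounded convex set
$U\subset\Lp$ from which a ball around the hypothesis has been removed.
Ermakov stated that, when the hypothesis is an internal point of $U$, uniformly
consistent tests exist for some radii tending to zero exactly when $U$ is
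relatively compact. We give a short self-contained proof, for all $1<p<\infty$,
assuming that the hypothesis is an internal point of the closure of $U$. For closed
$U$ this is the original assumption. Some change is unavoidable: a counterexample
shows that the statement as printed is false. Under the printed assumptions, the
correct necessary and sufficient condition is that the weak and norm topologies
agree on $U$.
\end{abstract}

\section{Introduction}

Compactness of the parameter set governs the existence of uniformly consistent
estimators \cite{ih}. Its role in testing appears when the alternatives are allowed
to approach the hypothesis. Distance from the hypothesis does not by itself make
alternatives detectable, as was shown in various models by Le Cam \cite{le73},
Ibragimov and Khasminskii \cite{ih} and Ingster \cite{in93}. One therefore confines
the alternatives to a set $U$ and asks which sets will do.

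For alternatives that do not vary with the sample size, criteria of
distinguishability go back to Berger \cite{be}, Hoeffding and Wolfowitz \cite{hw}
and Le Cam and Schwartz \cite{les}. Ermakov \cite{er17} expressed them through
weak topologies. See \cite{bo,lrr} for recent work.

For approaching alternatives, Ermakov proved that relative compactness is the
criterion when $U$ is a bounded, convex, center-symmetric set of signals in
$\mathbb{L}_2$ \cite{er18}, and he relaxed the symmetry in \cite{er21}. The main
result of \cite{er23}, Theorem 2.1 there, asserts the same criterion for bounded
convex sets of densities in $\Lp$, $p\ge2$, that have the hypothesis as an internal
point. Its proof starts from the theorem of Le Cam and Schwartz and a lemma of
G\"anssler. It then builds an enclosing set from hyperplanes by induction and
estimates the Kolmogorov widths of that set. The abstract of the journal article
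\cite{er23j} announces the range $p>1$. We have not seen the text of that article,
and our comments concern the April 2023 version of \cite{er23}.

Our aim is a simpler proof. The statement needs a correction first:
\emph{as printed, it is false} (Theorem \ref{th3}). It becomes true when the
hypothesis is taken to be an internal point of the closure of $U$
(Theorem \ref{th1}). In particular, it holds as printed for every closed $U$, and
more generally for every $U$ that contains its countable mixtures
(Corollary \ref{cor1}). Theorem \ref{th4} gives the exact answer under the printed
assumptions alone. We treat only the density model.

The whole proof is in Section \ref{s3}. It has two steps. First, the power of a test
is nearly a polynomial in the probabilities of finitely many events. Hence
testability forces weak convergence to the hypothesis to be convergence in norm.
Second, mixing with one fixed density moves any weak limit to the hypothesis. No
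enclosing set, symmetrization or width estimate is needed, and no theorem on
distinguishability is quoted.

Both steps have precedents. The first is a direct proof of the case of the
Le Cam--Schwartz criterion that we need (compare \cite[Theorem 4.1]{er17}). It uses
the classical devices of step functions and frequency tests \cite{be,hw,le73}.
The second is known in Banach space geometry, where it shows that continuity of
the weak-to-norm identity map passes from an inner point of a segment to its ends;
see \cite{hl} and \cite[Lemma 2.1]{dmr}. Corollary \ref{cor1} uses a standard
argument on convex series (see \cite{ja}), and the counterexample rests on the
identity behind Scheff\'e's lemma \cite{sc}.

\section{Uniformly consistent sets}

\subsection{Hypothesis testing on a density}

Let $(S,\mathfrak{B},\PP_0)$ be a probability space, let $1<p<\infty$ and
$1/p+1/q=1$, and write $\Lp=\Lp(\PP_0)$. Put
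\[
\mathcal{D}=\Bigl\{f\in\Lp:\ f\ge-1,\ \int_S f\,d\PP_0=0\Bigr\}.
\]
For $f\in\mathcal{D}$, let $\PP_f$ be the probability measure with density $1+f$
with respect to $\PP_0$. We observe i.i.d.\ $X_1,\dots,X_n$ with law $\PP_f$, and
$\EE_f$ denotes the corresponding expectation. For a bounded set
$U\subset\mathcal{D}$, the problem is to test
\[
\mathbb{H}_0:\ f=0\qquad\text{versus}\qquad
\mathbb{H}_n:\ f\in V(\rho_n),
\]
where $V(\rho)=\{f\in U:\|f\|_p>\rho\}$.

A test is a measurable function $K_n:S^n\to[0,1]$. Following \cite{er23}, tests
$K_n$ are \emph{uniformly consistent} if there are $\alpha\in(0,1)$ and $\delta>0$
such that, for all large $n$,
\begin{equation}\label{uc}
0<\EE_0K_n\le\alpha,\qquad
\sup_{f\in V(\rho_n)}\EE_f(1-K_n)<1-\alpha-\delta .
\end{equation}
We call $U$ \emph{testable} if such tests exist for some positive $\rho_n\to0$.

Also as in \cite{er23}, zero is an \emph{internal point} of a convex set $C$ if
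$0\in C$ and for every $v\in C$ there is $t>0$ with $-tv\in C$. The norm closure of
$U$ is denoted by $\overline U$.

\begin{thm}\label{th1}
Let $U\subset\mathcal{D}$ be bounded and convex, and let zero be an internal point
of $\overline U$. Then $U$ is testable if and only if it is relatively compact in
$\Lp$. The ``if'' part holds for every $U\subset\mathcal{D}$.
\end{thm}

Theorem 2.1 of \cite{er23} is this equivalence, for $p\ge2$, with zero an internal
point of $U$ in place of $\overline U$. The two statements coincide when $U$ is
closed. Theorem \ref{th1} also applies whenever one number $t>0$ serves for all
$v\in U$, since $-tU\subset U$ implies $-t\overline U\subset\overline U$. This
includes all center-symmetric sets.

We say that $U$ \emph{contains its countable mixtures} if $\sum_k c_kv_k\in U$
whenever $v_k\in U$, $c_k\ge0$ and $\sum_kc_k=1$.

\begin{corollary}\label{cor1}
Let $U\subset\mathcal{D}$ be bounded, contain its countable mixtures and have zero
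as an internal point. Then $U$ is testable if and only if it is relatively compact
in $\Lp$.
\end{corollary}

We derive Theorem \ref{th1} from a criterion that involves no convexity. For
$A\in\mathfrak{B}$, define the continuous linear functional
\[
\Delta_A(f)=\int_Af\,d\PP_0,\qquad f\in\Lp .
\]
Thus $\PP_f(A)=\PP_0(A)+\Delta_A(f)$ for $f\in\mathcal{D}$.

\begin{thm}\label{th2}
A bounded set $U\subset\mathcal{D}$ is testable if and only if, for every $\rho>0$,
there are $A_1,\dots,A_m\in\mathfrak{B}$ and $\eta>0$ such that
\begin{equation}\label{crit}
\max_{j\le m}|\Delta_{A_j}(f)|\ge\eta\qquad\text{for all } f\in V(\rho).
\end{equation}
In that case the radii and the tests can be chosen so that both error
probabilities tend to zero, uniformly over $V(\rho_n)$.
\end{thm}

By the last assertion, it makes no difference whether the level $\alpha$ in
\eqref{uc} is prescribed in advance.

\subsection{Sets that are not closed}

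The next two theorems concern exactly the assumptions printed in \cite{er23}.

\begin{thm}\label{th3}
Let $\PP_0$ be Lebesgue measure on $[0,1)$. There is a convex set
$U\subset\mathcal{D}$, with $|f|\le1/2$ for all $f\in U$ and with zero as an
internal point, which for every $1<p<\infty$ is testable but not relatively compact
in $\Lp$.
\end{thm}

\begin{thm}\label{th4}
Let $U\subset\mathcal{D}$ be bounded and convex, and let zero be an internal point
of $U$. Then $U$ is testable if and only if the weak and norm topologies of $\Lp$
coincide on $U$.
\end{thm}

\section{Proof of Theorem \ref{th1}}\label{s3}

Apart from the inequalities of H\"older and Chebyshev, we use two textbook facts.
\begin{itemize}
\item[(a)] Finite linear combinations of indicators of measurable rectangles are
dense in $\Lq(\PP_0^n)$, since $q<\infty$.
\item[(b)] A bounded sequence in a closed convex subset of $\Lp$, $1<p<\infty$,
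has a subsequence converging weakly to a point of that subset
\cite[Theorems 3.7, 3.18 and 4.10]{br}.
\end{itemize}

\subsection{The criterion: proof of Theorem \ref{th2}}

Let $U$ be testable and let $\rho>0$. Fix $n$ so large that $\rho_n\le\rho$ and
\eqref{uc} holds. Then $\EE_fK_n-\EE_0K_n>\delta$ on $V(\rho)$. For
$f\in U\cup\{0\}$, the density of the sample has norm $\|1+f\|_p^n$ in
$\Lp(\PP_0^n)$, and these norms are bounded. So, by (a) and H\"older's inequality,
there is a finite linear combination $L$ of indicators of rectangles with
$|\EE_fK_n-\EE_fL|\le\delta/4$ for all such $f$. Therefore
\[
\EE_fL-\EE_0L>\delta/2,\qquad f\in V(\rho).
\]
Let $A_1,\dots,A_m$ be the sides of these rectangles. By independence, the left-hand
side is a polynomial in $\Delta_{A_1}(f),\dots,\Delta_{A_m}(f)$ with no constant
term. It is less than $\delta/2$ when all its arguments are less than some $\eta>0$
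in absolute value. This proves \eqref{crit}.

Conversely, given \eqref{crit}, reject the hypothesis when the sample frequency of
some $A_j$ differs from $\PP_0(A_j)$ by more than $\eta/2$. An error, under zero or
under $f\in V(\rho)$, requires some frequency to be at least $\eta/2$ away from its
mean. By Chebyshev's inequality this has probability at most $m/(n\eta^2)$. Choose
$n_1<n_2<\cdots$ so that, for $n\ge n_k$, the test built for $\rho=1/k$ has both
error probabilities at most $1/k$. Use that test, with $\rho_n=1/k$, for
$n_k\le n<n_{k+1}$. Both error probabilities then tend to zero. Replacing $K_n$ by
$\max(K_n,1/n)$ makes the size positive, and \eqref{uc} follows. \hfill$\Box$

\subsection{Sufficiency of compactness}

Let $U$ be relatively compact and let $\rho>0$. The closure of $V(\rho)$ is compact
and does not contain zero. Each $f\ne0$ has $\Delta_A(f)\ne0$ for some $A$, so this
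closure is covered by the open sets $\{f:|\Delta_A(f)|>\eta\}$, where
$A\in\mathfrak{B}$ and $\eta>0$. A finite subcover gives \eqref{crit}.

\subsection{Necessity of compactness}

Let $U$ be testable. Every $f\in\overline U$ with $\|f\|_p>\rho$ is a limit of
elements of $V(\rho)$, so it also satisfies the inequality in \eqref{crit}. Since
$\rho$ is arbitrary, \emph{a sequence in $\overline U$ that tends to zero weakly
tends to zero in norm}.

Take any sequence $f_k\in U$. By (b), after passing to a subsequence, $f_k$
converges weakly to some $f\in\overline U$. Choose $t>0$ with $-tf\in\overline U$
and put $s=t/(1+t)$. By convexity,
\begin{equation}\label{mix}
s(f_k-f)=s\,f_k+(1-s)(-tf)\in\overline U .
\end{equation}
This sequence tends to zero weakly, hence in norm. Thus $f_k\to f$ in $\Lp$, and
$U$ is relatively compact. \hfill$\Box$

\section{Proofs for sets that are not closed}

\subsection{Proof of Theorem \ref{th3}}

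Let $r_1,r_2,\dots$ be the Rademacher functions. Under $\PP_0$ they are independent
and take the values $\pm1$ with probability $1/2$. Put $a_i=2^{-i}$, $i\ge1$, and
\[
\mathcal{X}=\Bigl\{x=(x_i)_{i\ge1}:\ x_i\ge0,\ \sum_ix_i=1,\
\sup_i x_i/a_i<\infty\Bigr\},
\]
\[
f_x=\frac14\sum_i(x_i-a_i)\,r_i,\qquad U=\{f_x:x\in\mathcal{X}\}.
\]
The series converges uniformly, has mean zero and satisfies $|f_x|\le1/2$. Hence
$U$ is a bounded convex subset of $\mathcal{D}$, and $0=f_a\in U$.

\emph{Zero is an internal point.} Let $x\in\mathcal{X}$, and choose $t>0$ with
$tx_i\le a_i$ for all $i$. Then $y=(1+t)a-tx$ belongs to $\mathcal{X}$, and
$f_y=-tf_x$.

\emph{The set is not relatively compact.} The unit vectors $e_k$ belong to
$\mathcal{X}$. For $k\ne l$,
\[
\|f_{e_k}-f_{e_l}\|_p\ge\tfrac14\|r_k-r_l\|_1=\tfrac14 .
\]

\emph{The set is testable.} Put $A_i=\{r_i=1\}$. The indicator of $A_i$ is
$(1+r_i)/2$, so $\Delta_{A_i}(f_x)=(x_i-a_i)/8$. We have $\sum_i(x_i-a_i)=0$ and
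$(a_i-x_i)_+\le a_i$. Therefore, for every $m$,
\[
\|f_x\|_p\le\frac14\sum_i|x_i-a_i|=\frac12\sum_i(a_i-x_i)_+
\le4m\max_{i\le m}|\Delta_{A_i}(f_x)|+2^{-m-1}.
\]
Given $\rho>0$, choose $m$ with $2^{-m}\le\rho$. Then \eqref{crit} holds with
$\eta=\rho/(8m)$, and Theorem \ref{th2} applies. \hfill$\Box$

\medskip
The example shows why the closure matters. The functions $f_{e_k}$ converge weakly
to $f=-\frac14\sum_ia_ir_i\in\overline U$. Every $g\in\overline U$ satisfies
$\sum_{i\le m}\int gr_i\,d\PP_0\le2^{-m}/4$ for all $m$. Hence no function $-tf$
with $t>0$ lies in $\overline U$, and the mixture \eqref{mix} cannot be formed.

\subsection{Proof of Corollary \ref{cor1}}

If zero is an internal point of a convex set $U$, the identity in \eqref{mix} shows
that
\begin{equation}\label{shift}
\text{for each $v\in U$ there is $s\in(0,1)$ with $s(U-v)\subset U$.}
\end{equation}
By the remark after Theorem \ref{th1}, it is enough to find $t>0$ with
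$-tU\subset U$. Suppose there is none, and pick $v_k\in U$ with
$-4^{-k}v_k\notin U$. Both $v=\sum_{k\ge1}2^{-k}v_k$ and $v-2^{-k}v_k$ are countable
mixtures of elements of $U$; for the latter, replace $v_k$ by zero. By
\eqref{shift}, there is $s>0$ with $-s2^{-k}v_k\in U$ for all $k$. When
$2^{-k}\le s$, the point $-4^{-k}v_k$ lies on the segment from this point to zero.
So it belongs to $U$, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

Let $U$ be testable. Fix $v\in U$ and take $s$ from \eqref{shift}. Given $\rho>0$,
take $A_j$ and $\eta$ from \eqref{crit}. If $f\in U$ and
$\max_j|\Delta_{A_j}(f-v)|<\eta$, then $s(f-v)\in U\setminus V(\rho)$, so
$\|f-v\|_p\le\rho/s$. Thus every norm neighborhood of $v$ in $U$ contains a weak
one, and the topologies coincide.

Conversely, suppose they coincide, and let $\rho>0$. Some weak neighborhood of zero
misses $V(\rho)$. So there are $g_1,\dots,g_l\in\Lq$ and $\varepsilon>0$ with
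$\max_i|\int fg_i\,d\PP_0|\ge\varepsilon$ on $V(\rho)$. Since $U$ is bounded, we may
replace the $g_i$ by step functions at the cost of halving $\varepsilon$. Each
integral is then a linear combination of finitely many $\Delta_A(f)$, and
\eqref{crit} follows. \hfill$\Box$

\end{document}
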